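# The Worst-Case Risk of Frequentist Model Averaging over an Unrestricted Candidate Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitra, Lian, Mitra, Liang and Xie (2018) estimate a vector parameter by averaging over an arbitrary set of candidate models, with weights that minimize a plug-in estimate of the mean squared error. We ask how much worse than the full model this estimator can be. In Gaussian linear regression the supremum of the risk ratio is exactly $9/4$. If the plug-in criterion is replaced by the unbiased one, it is exactly $4$. More precisely, let $\Sigma$ be the covariance matrix of the full-model estimator. For every $\Sigma$, the worst-case ratio falls short of these values by an amount that is, up to absolute constants,
$$\kappa(\Sigma)=\frac{\operatorname{tr}(\Sigma^2)}{\lambda_{\max}(\Sigma)\operatorname{tr}(\Sigma)}.$$
The worst case is approached by candidate sets in which each member, averaged alone with the full model, never increases the risk. With at most $M$ candidates, the smallest possible shortfall is $(\log M)^{-1/2+o(1)}$.

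**Keywords:** Exchangeable pair; Least favourable design; Model averaging; Plug-in weights; Stein dominance.

## 1 Introduction

Model averaging is often recommended as protection against a poor choice of model. When interest centres on a particular parameter, the focus, the weights can be chosen to minimize an estimate of the mean squared error (MSE) for that parameter. Building on Hjort and Claeskens (2003), this idea was developed by Liang et al. (2011), Liu (2015) and Charkhi, Claeskens and Hansen (2016), among others.

The version of Mitra et al. (2018) combines three features. The candidate set is unrestricted and may contain badly biased models. The focus may be a vector, whose coordinates share one set of weights. The squared bias is estimated by plugging in the full-model fit, without correction. Since the analyst could always have reported the full model, it is natural to ask what this freedom can cost.

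The closest results concern two models or nested ones. For a scalar focus and two estimators, de Chaisemartin and D'Haultfœuille (2020) found numerically that plug-in weights lose at most about a quarter of the available variance reduction. Oberst et al. (2022) proved an explicit worst-case bound for two scalar estimators. Zhang, Ham and Jasin (2026) allow many estimators of a scalar, with weights computed on a separate sample.

For a vector focus the known results are more favourable. Cheng, Liao and Shi (2019) showed that a plug-in average of two estimators dominates the unbiased one under a Stein-type trace condition. Hansen (2014) showed dominance for Mallows averaging of nested models whose regressors enter in groups of at least four. Work on general candidate sets, such as Peng (2025) and Cui and Yang (2026), concentrates on oracle risks for the whole mean vector.

These results suggest that a high-dimensional focus makes averaging safe. We show that this fails for an unrestricted candidate set. An elementary inequality bounds the distance between the average and the full-model estimator. It caps the risk ratio at $9/4$ for plug-in weights and at $4$ for unbiased-risk weights. To reach these caps, the average must move by the largest permitted amount, and exactly in the direction of the full model's unobserved error. We show that least squares submodels can make it do so, and we determine the covariance matrices for which they can.

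Section 2 states the results and relates them to Stein-type dominance. Section 3 constructs the least favourable regression, and Section 4 discusses what remains open. Proofs are in the Appendices.

## 2 General Framework

### 2.1 Notation and Set-up

Let $y=X\beta+\varepsilon$, where $X$ is a fixed matrix of full column rank and $\varepsilon\sim N(0,I_n)$. The focus is $\mu=L\beta\in\mathbb R^\ell$, for instance the mean response at $\ell$ test points. A candidate model is a subset of the columns of $X$. The candidate set $\mathcal M$ is arbitrary, except that it contains the full model, labelled $0$.

Let $P_k$ be the orthogonal projection onto the columns of model $k$, and put $A=L(X^\top X)^{-1}X^\top$. Least squares in model $k$, with the omitted coefficients set to zero, gives $\hat\mu_k=AP_ky$. In particular $\hat\mu_0=Ay\sim N(\mu,\Sigma)$, where $\Sigma=AA^\top$. We assume that $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_\ell>0$, and write
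$$V=\operatorname{tr}\Sigma,\qquad K=\operatorname{tr}(\Sigma^2)/\lambda_1,\qquad \kappa(\Sigma)=K/V .$$
Note that $\lambda_1\le K\le V$. The Euclidean norm is $|\cdot|$, and the Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

For weights $w_k\ge0$ summing to one, put $C_w=A\sum_kw_k(I-P_k)$. Then $\sum_kw_k\hat\mu_k=\hat\mu_0-C_wy$. For $\alpha\in\{0,1\}$ define
$$\widehat Q_\alpha(w)=|C_wy|^2-\alpha\|C_w\|^2+\|A-C_w\|^2. \tag{2.1}$$
The last term is the total variance of the average with fixed weights $w$.

The criterion $\widehat Q_0$ is the plug-in criterion of Mitra et al. (2018, Sections 2.4 and 3.1), with the error variance known. The criterion $\widehat Q_1$ is unbiased for the MSE at fixed $w$. For $L=X$ it equals the Mallows criterion of Hansen (2007), up to a term free of $w$.

Let $\hat w$ minimize $\widehat Q_\alpha$. All results hold for every measurable choice of minimizer. Put $\hat\mu_{ave}=\sum_k\hat w_k\hat\mu_k$ and
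$$R_\alpha=\frac{E|\hat\mu_{ave}-\mu|^2}{E|\hat\mu_0-\mu|^2},\qquad \rho_\alpha(\Sigma)=\sup R_\alpha .$$
The supremum is over all $n,X,L,\beta$ and $\mathcal M$ for which $\hat\mu_0$ has covariance $\Sigma$. Throughout, $c=(1+\alpha)/2$. Thus $(1+c)^2$ is $9/4$ for the plug-in criterion and $4$ for the unbiased one.

### 2.2 Main Results

**Theorem 1.** *There is an absolute constant $c_0$ such that, for $\alpha\in\{0,1\}$, every $\ell$ and every positive definite $\Sigma$,*
$$\frac{\kappa(\Sigma)}{70}\ \le\ (1+c)^2-\rho_\alpha(\Sigma)\ \le\ c_0\,\kappa(\Sigma).$$

Hence, along any sequence of covariance matrices, the three statements $\rho_0\to9/4$, $\rho_1\to4$ and $\kappa\to0$ are equivalent. The index $\kappa$ is small when most of the variance lies in directions whose eigenvalues are much smaller than the largest. For example, if $\lambda_j=j^{-a}$ with $a\ge0$ and $\ell\to\infty$, the caps are reached exactly when $0<a\le1$.

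**Corollary 1.** *For a focus of dimension $\ell$,*
$$\frac1{35(1+\sqrt\ell)}\ \le\ (1+c)^2-\sup_\Sigma\rho_\alpha(\Sigma)\ \le\ \frac{2c_0}{1+\sqrt\ell}.$$
*The right-hand inequality already holds for the equicorrelation matrix with correlation $1/(1+\sqrt\ell)$.*

So $\Sigma=I$ keeps the ratio away from its cap in every dimension, while a correlation that tends to zero removes this protection. We next restrict the number of candidates instead of the dimension.

**Theorem 2.** *Let $\rho_{\alpha,M}$ be the supremum of $R_\alpha$ over all problems, of any dimension, with at most $M$ candidates. There is an absolute constant $c_1$ such that, for $M\ge3$,*
$$\frac1{70\sqrt{\log M}}\ \le\ (1+c)^2-\rho_{\alpha,M}\ \le\ c_1\sqrt{\frac{\log\log M}{\log M}}.$$

In practice the error variance is estimated. This does not change the two constants.

**Corollary 2.** *Multiply the last two terms of (2.1) by $\hat\sigma^2=|y-P_0y|^2/n$. The supremum of $R_\alpha$ over all problems with more observations than regressors is still $(1+c)^2$.*

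### 2.3 Connection to Stein-type Dominance

Dominance does survive an unrestricted candidate set when the design and the focus split into the same orthogonal groups.

**Theorem 3.** *Suppose that each $P_0-P_k$ is a sum of some of the mutually orthogonal projections $\Pi_1,\dots,\Pi_g$. Suppose also that the matrices $\Gamma_j=A\Pi_jA^\top$ satisfy $\Gamma_i\Gamma_j=0$ for $i\ne j$, and $\operatorname{tr}\Gamma_j\ge4\lambda_{\max}(\Gamma_j)>0$. Then $R_\alpha\le1$ for every $\beta$ and for $\alpha\in\{0,1\}$.*

The case $g=1$, $\alpha=0$ is the Gaussian form of the result of Cheng et al. (2019). Nested models with $L=X$ and $\alpha=1$ correspond to Hansen (2014). As in those papers, the proof rests on Stein's (1981) lemma. The added observation is that nesting is not needed. Without the orthogonality, dominance for pairs says nothing about the whole set.

**Corollary 3.** *If $\kappa(\Sigma)\le1/6$, there is a problem with covariance $\Sigma$ in which $R_\alpha\ge(1+c)^2-c_0\kappa(\Sigma)$, although averaging over any pair $\{0,k\}\subset\mathcal M$ gives $R_\alpha\le1$ for every $\beta$.*

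## 3 A Least Favourable Regression Model

Let $\ell=m+1\ge2$. Rotating and rescaling $L$ changes neither the weights nor $R_\alpha$. We may therefore take $\Sigma=\operatorname{diag}(1,\Lambda)$, with $\Lambda$ diagonal and $0<\Lambda\le I_m$. Then $1\le K\le V$.

The idea is to index the candidates by guesses $u$ at the noise in the last $m$ coordinates. Candidate $u$ is biased in the direction of its guess. In the first coordinate it agrees with the full model only when the guess is accurate. The criterion therefore puts weight on accurate guesses, and their biases reinforce the noise.

Write $|u|_\Lambda^2=u^\top\Lambda u$, and consider the compact set
$$\mathcal E=\Big\{u\in\mathbb R^m:\ |\Lambda u|\le2\sqrt K,\ \ \big||u|_\Lambda^2-\operatorname{tr}\Lambda\big|\le3\sqrt K\Big\}.$$
By the Markov and Chebyshev inequalities, its standard Gaussian measure is at least $1-1/4-2/9>1/2$. Let $\Omega$ be a maximal $1$-separated subset of $\mathcal E$ for $|\cdot|_\Lambda$. For each $u\in\Omega$ choose $\omega_u\in\mathbb R^m$ with
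$$|\omega_u|\le1,\qquad \frac{\omega_u}{1+|\omega_u|^2}=\frac{\Lambda u}{4\sqrt K}.$$
This is possible because the right-hand side has norm at most $1/2$.

The sample space is $\mathbb R^n=\mathbb R\times\mathbb R^m\times\mathbb R^\Omega\times\mathbb R^\Omega$, and $e_u$ denotes a standard basis vector of $\mathbb R^\Omega$. For a small $\tau>0$, the columns of $X$ are the first $\ell$ standard basis vectors of $\mathbb R^n$ together with
$$p_u=(1,\ \omega_u,\ \tau e_u,\ 0),\qquad q_u=(0,\ \tau u,\ 0,\ e_u),\qquad u\in\Omega .$$
This $X$ is square and invertible. Take $A=[\Sigma^{1/2},0]$, that is, $L=AX$. The candidates are the full model and the two-regressor models $\{p_u,q_u\}$, $u\in\Omega$.

Choose $\theta=X\beta$ with its first $\ell$ coordinates equal to zero, so that $\mu=0$. The remaining coordinates let us prescribe $p_u^\top\theta$ and $q_u^\top\theta$ separately for each $u$. We choose them so that the expected least squares coefficients in model $u$ are $-V/(4\sqrt K)$ and $2/\tau$.

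Let $(\varepsilon_1,x)\in\mathbb R\times\mathbb R^m$ be the first $\ell$ coordinates of $\varepsilon$. As $\tau\to0$, $P_u$ converges to the projection $P_u^0$ onto the span of $(1,\omega_u,0,0)$ and $(0,0,0,e_u)$. Put $r_u=A(P_u-P_u^0)\varepsilon$, and fix $\tau$ so small that $\sum_uE|r_u|^2\le1/V$. Then
$$\hat\mu_0=(\varepsilon_1,\Lambda^{1/2}x),\qquad \hat\mu_u=(0,2\Lambda^{1/2}u)+a_u\,(1,\Lambda^{1/2}\omega_u)+r_u, \tag{3.1}$$
where
$$a_u=\frac{u^\top\Lambda x-V}{4\sqrt K}+\frac{\varepsilon_1}{1+|\omega_u|^2}.$$

**Proposition 1.** *In this problem $R_\alpha\ge(1+c)^2-c_0\kappa(\Sigma)$ for both $\alpha=0$ and $\alpha=1$, where $c_0$ is an absolute constant.*

The proof also shows that the criterion gives no warning. As $\kappa\to0$, the minimized plug-in criterion is close to $V/2$ while the risk is close to $9V/4$. The minimized unbiased criterion is $o_P(V)$ while the risk is close to $4V$.

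## 4 Discussion

An unrestricted candidate set can cost the largest factor that the weight criterion permits. Normal errors, least squares candidates and a correctly specified full model do not prevent this. The results also give a reason to leave the squared bias uncorrected, as Mitra et al. do: correcting it raises the worst-case ratio from $9/4$ to $4$.

Several questions remain. Theorem 1 gives the shortfall only up to absolute constants, so it does not identify $\rho_\alpha(\Sigma)$ when $\kappa$ is of order one. Theorem 2 leaves a factor of $\sqrt{\log\log M}$. Finally, the candidate set of Section 3 is adversarial, and we do not know whether the same constants are approached when all subsets of the regressors are used.

## Appendices

### A.1. Two Consequences of Optimality

Write $C=C_{\hat w}$ and $t=Cy$, so that $\hat\mu_{ave}-\mu=A\varepsilon-t$. Here $C=AB$ for a symmetric matrix $B$ with $0\le B\le I$. Also
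$$\widehat Q_\alpha(w)=V+|C_wy|^2+\pi(w),\qquad \pi(w)=(1-\alpha)\|C_w\|^2-2\langle A,C_w\rangle ,$$
and $\pi$ is convex and non-random.

*Comparison with the full model.* Moving weight to model $0$ replaces $C$ by $sC$ with $s\in[0,1]$. If $\hat w_0>0$, values of $s$ slightly above $1$ are also feasible. Differentiating at $s=1$ gives
$$|t|^2+(1-\alpha)\|C\|^2\le\langle A,C\rangle,\quad\text{with equality if }\hat w_0>0. \tag{A.1}$$
Put $G=C-cA$. Then
$$|t|^2+\|G\|^2\le c^2V. \tag{A.2}$$
For $\alpha=0$ this follows by completing the square. For $\alpha=1$ it follows from
$$\langle A,C\rangle=V-\operatorname{tr}\{A(I-B)A^\top\}\le V-\|A(I-B)\|^2.$$

Let $h=t+cA\varepsilon$, $\eta^2=E|h|^2$, $\gamma^2=E\|G\|^2$ and $\delta=(1+c)^2-R_\alpha$. Expanding $\eta^2$ and eliminating $E\,t^\top A\varepsilon$ gives
$$R_\alpha V=(1+c)V+(1+1/c)E|t|^2-\eta^2/c .$$
By (A.2),
$$\delta V\ge\eta^2/c+(1+1/c)\gamma^2. \tag{A.3}$$

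*Comparison with the weights of another sample.* Let $\varepsilon'\sim N(0,I_n)$ be defined on the same probability space. Let $\hat w',t',h'$ be computed from $y'=X\beta+\varepsilon'$, and put $\Delta=\varepsilon'-\varepsilon$. Then $Cy'=t+C\Delta$. Optimality of $\hat w'$ along the segment towards $\hat w$, with convexity of $\pi$, gives
$$2t'^\top(t+C\Delta-t')+\pi(\hat w)-\pi(\hat w')\ge0 .$$
The pairs $(t,\hat w)$ and $(t',\hat w')$ are bounded and have the same law. Taking expectations,
$$\tfrac12E|t'-t|^2\le E\,t'^\top C\Delta . \tag{A.4}$$

### A.2. Proof of Proposition 1

In this proof, $O(a)$ denotes a quantity bounded in norm by $a\xi$. Here $\xi$ is a random variable that depends on neither $u$ nor $w$, and whose moment of each order is bounded by a constant depending only on that order. Sums and products of such variables are of the same kind.

Put $Z=(0,\Lambda^{1/2}x)$ and $D_u=|u-x|_\Lambda^2$. Equivalence of moments for Gaussian polynomials of degree at most two gives
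$$\varepsilon_1=O(1),\quad |Z|^2=V+O(\sqrt K),\quad |\Lambda x|=O(\sqrt K),\quad \max_u|r_u|=O(V^{-1/2}).$$
The $|\cdot|_\Lambda$-distance from $x$ to $\mathcal E$ is $1$-Lipschitz in $x$ and has median zero. By Gaussian concentration it is $O(1)$. Hence the point $u^*\in\Omega$ nearest to $x$ satisfies $D_{u^*}=O(1)$.

For every $u\in\Omega$,
$$u^\top\Lambda x=\tfrac12\big(|u|_\Lambda^2+|Z|^2-D_u\big)=V-\tfrac12D_u+O(\sqrt K),$$
and so $a_u=-D_u/(8\sqrt K)+O(1)$. Let $d_u=\hat\mu_0-\hat\mu_u$, with first coordinate $d_{u,1}$. From (3.1) and $|x^\top\Lambda\omega_u|\le|\Lambda x|$ we obtain
$$d_{u,1}=\frac{D_u}{8\sqrt K}+O(1),\qquad Z^\top d_u=-V+O(D_u+K),\qquad d_{u^*}+Z=O(1). \tag{A.5}$$

For any weights $w$ we have $C_wy=\sum_uw_ud_u$. Set
$$W=\sum_{u\in\Omega}w_u,\qquad D=\sum_{u\in\Omega}w_uD_u,\qquad S=|C_wy+WZ|^2 .$$
The first coordinate of $Z$ is zero, so the first coordinate of $C_wy$ is at most $\sqrt S$ in absolute value. The first relation in (A.5) then gives $D=O(\sqrt{KS}+K)$. The second gives
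$$Z^\top C_wy=-WV+O(\sqrt{KS}+K),\qquad |C_wy|^2=S+W^2V+O(\sqrt{KS}+K). \tag{A.6}$$

Each $P_u$ has rank two and $A$ has operator norm one, so $\langle A,AP_u\rangle=\|AP_u\|^2\le2$. Since $C_w=WA-\sum_uw_uAP_u$,
$$\langle A,C_w\rangle=WV+O(1),\qquad \|C_w\|^2=W^2V+O(1). \tag{A.7}$$
Using $2-\alpha=1/c$, we find that, uniformly in $w$,
$$\widehat Q_\alpha(w)=(1-c)V+\frac Vc(W-c)^2+S+O(\sqrt{KS}+K).$$

The weights $w_{u^*}=c$, $w_0=1-c$ have $S=O(1)$ by (A.5). They therefore achieve the value $(1-c)V+O(K)$. From now on let $W$ and $S$ refer to a minimizer. Comparing the two values, and using $\xi\sqrt{KS}\le(S+\xi^2K)/2$, gives
$$S=O(K),\qquad V(W-c)^2=O(K). \tag{A.8}$$
By (A.6) and $|t_1|\le\sqrt S$, the loss is
$$|A\varepsilon-t|^2=\varepsilon_1^2+|Z|^2-2\varepsilon_1t_1-2Z^\top t+|t|^2=(1+W)^2V+O(K).$$

If $W\ge c$, this is at least $(1+c)^2V-O(K)$. If $W<c$, then $\hat w_0>0$ and (A.1) is an equality. Substituting (A.6) and (A.7) into it gives $VW(W-c)=O(K)$. Subtracting the second relation in (A.8) gives $cV(W-c)=O(K)$, so the same lower bound holds. Taking expectations and dividing by $V$ completes the proof. ∎

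### A.3. Proof of Theorem 1

The right-hand inequality is Proposition 1 when $\ell\ge2$. When $\ell=1$ we have $\kappa=1$, and it suffices to take $c_0\ge4$.

For the left-hand inequality, fix any problem. We apply (A.4) to an exchangeable pair in the sense of Stein (1986), perturbing each direction according to its variance. Let
$$T=A^\top A/\lambda_1,\qquad J=(2T-T^2)^{1/2},\qquad \varepsilon'=(I-T)\varepsilon+J\tilde\varepsilon,$$
where $\tilde\varepsilon$ is an independent copy of $\varepsilon$. Then $0\le T\le I$ and $0\le J\le I$. The pair $(\varepsilon,\varepsilon')$ is exchangeable, and $\Delta=-T\varepsilon+J\tilde\varepsilon$. Since $\lambda_1\operatorname{tr}T^2=K$,
$$\|AT\|^2\le K,\qquad \|AJ\|^2=\lambda_1\operatorname{tr}\{T^2(2I-T)\}\le2K,\qquad E|A\Delta|^2=2K.$$

*Left side of (A.4).* We have $t'-t=-cA\Delta+h'-h$. Exchangeability and $E(\Delta\mid\varepsilon)=-T\varepsilon$ give $E(h'-h)^\top A\Delta=2E\,h^\top AT\varepsilon$. Hence
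$$\tfrac12E|t'-t|^2\ge c^2K-2c\eta\sqrt K. \tag{A.9}$$

*Right side of (A.4).* Write $t'=-cA\varepsilon'+h'$. Conditioning on $\varepsilon$ and using $A^\top C=\lambda_1TB$,
$$-E(A\varepsilon')^\top C\Delta=\lambda_1E\big[\{T(I-T)\varepsilon\}^\top BT\varepsilon\big]-E\langle AJ,CJ\rangle .$$
Because $B$ has operator norm at most one, the first term is at most
$$\tfrac12\lambda_1\operatorname{tr}\big[T^2\{(I-T)^2+I\}\big]\le\tfrac12\|AJ\|^2 .$$
Also $E\langle AJ,CJ\rangle\ge c\|AJ\|^2-\gamma\sqrt{2K}$. As $c\ge1/2$, it follows that
$$-E(A\varepsilon')^\top C\Delta\le\gamma\sqrt{2K}.$$
Next,
$$E|C\Delta|^2=E|CT\varepsilon|^2+E\|CJ\|^2\le K+(\sqrt{2K}+\gamma)^2\le(\sqrt{3K}+\gamma)^2,$$
so $E\,h'^\top C\Delta\le\eta(\sqrt{3K}+\gamma)$.

Combining these two bounds with (A.4) and (A.9),
$$c^2K\le\big\{(2c+\sqrt3)\eta+\sqrt2\,c\gamma\big\}\sqrt K+\eta\gamma .$$
By (A.3), $\delta V\ge2\eta^2+3\gamma^2$ when $c=1/2$, and $\delta V\ge\eta^2+2\gamma^2$ when $c=1$. In both cases, dividing by $c^2$ and applying the Cauchy–Schwarz inequality gives
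$$K\le8\sqrt{K\delta V}+\delta V .$$
Since $8/\sqrt{70}+1/70<1$, this forces $\delta V\ge K/70$. ∎

### A.4. Proof of Theorem 2

Apply (A.4) with $\varepsilon'$ independent of $\varepsilon$. Its left side is nonnegative, so
$$0\le E\,t'^\top C\varepsilon'-(Et)^\top E(C\varepsilon).$$
We have $C=cA+G$ and $E|G\varepsilon'|^2=\gamma^2$, and (A.2) gives $|t'|\le c\sqrt V$. The first term is therefore at most $-c^2V+c\sqrt V(\eta+\gamma)$.

For the second term, note that $|Et|=|Eh|\le\eta$. The variable $-(Et)^\top C\varepsilon$ is at most the maximum over $k$ of the centred normal variables $-(Et)^\top A(I-P_k)\varepsilon$. Each has variance at most $\lambda_1\eta^2$, so the expected maximum is at most $\eta\sqrt{2\lambda_1\log M}$.

Theorem 1 gives $\lambda_1\le K\le70\delta V$, and (A.3) gives $\eta^2+2\gamma^2\le\delta V$. Hence
$$c^2\le c\sqrt{3\delta/2}+\delta\sqrt{140\log M}.$$
If $\delta<1/(70\sqrt{\log M})$ and $M\ge3$, the right side is less than $0.15c+0.17$, which is less than $c^2$. This proves the left-hand inequality.

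For the other, use Section 3 with $\Lambda=m^{-1/2}I_m$. Then $K=2$ and $V=1+\sqrt m$. The set $\mathcal E$ lies in a $|\cdot|_\Lambda$-ball of radius $(\sqrt m+5)^{1/2}$, so a volume comparison gives $|\Omega|\le(6m)^m$. For $M\ge7$, take the largest $m$ with $1+(6m)^m\le M$. It is at least a constant multiple of $\log M/\log\log M$, and Proposition 1 bounds the shortfall by $2c_0/\sqrt m$. Smaller $M$ are covered by enlarging $c_1$. ∎

### A.5. Proof of Theorem 3

Let $b_j$ be the total weight of the models for which $\Pi_j$ appears in $P_0-P_k$. The vector $b$ ranges over a polytope in $[0,1]^g$ that contains $0$. Put $Y_j=A\Pi_jy$ and $v_j=\operatorname{tr}\Gamma_j$. The $Y_j$ are independent and lie in mutually orthogonal subspaces. Thus $t=\sum_jb_jY_j$ and
$$\widehat Q_\alpha=V+\sum_j(N_jb_j^2-2v_jb_j),\qquad N_j=|Y_j|^2+(1-\alpha)v_j .$$
Almost surely every $N_j$ is positive, and the minimizer $b(N)$ is unique.

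Suppose that $N'$ differs from $N$ only in coordinate $j$, and let $b'=b(N')$. Adding the two first-order conditions gives
$$\sum_iN_i(b_i'-b_i)^2\le-(N_j'-N_j)\,b_j'\,(b_j'-b_j).$$
So $b_j$ is locally Lipschitz in $N_j$, with $|\partial b_j/\partial N_j|\le b_j/N_j$. In particular $Y_j\mapsto b_jY_j$ is Lipschitz when the other $Y_i$ are fixed.

The vector $A(I-\sum_j\Pi_j)\varepsilon$ is centred and independent of $t$. Stein's lemma therefore gives
$$E\,t^\top A\varepsilon=\sum_jE\Big(b_jv_j+2\frac{\partial b_j}{\partial N_j}Y_j^\top\Gamma_jY_j\Big)\ge\sum_j\{v_j-2\lambda_{\max}(\Gamma_j)\}Eb_j .$$
By (A.1), $|t|^2\le\sum_jb_jv_j$. Hence
$$(R_\alpha-1)V=E|t|^2-2E\,t^\top A\varepsilon\le-\sum_j\{v_j-4\lambda_{\max}(\Gamma_j)\}Eb_j\le0.\qquad∎$$

### A.6. Proofs of the Corollaries

*Corollary 1.* Normalize $\lambda_1=1$ and let $a=1/(1+\sqrt\ell)$. Since $1-2a=(\ell-1)a^2$,
$$K-2aV=\sum_{j\ge2}(\lambda_j-a)^2 .$$
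So $\kappa\ge2a$, with equality when $\lambda_2=\dots=\lambda_\ell=a$. Up to scale, this is the spectrum of the equicorrelation matrix with correlation $a$. Now apply Theorem 1. ∎

*Corollary 2.* The argument for (A.2) gives $|t|^2\le c^2V\hat\sigma^2$. Since $E\hat\sigma^2\le1$, Minkowski's inequality gives $R_\alpha\le(1+c)^2$.

Conversely, append enough zero rows to the design of Section 3 that $E(\hat\sigma^2-1)^2\le V^{-2}$. Then $V(\hat\sigma^2-1)=O(1)$ in the sense of A.2. The criterion and the equality in (A.1) change by only $O(1)$, so the proof of Proposition 1 still applies. Let $\kappa\to0$. ∎

*Corollary 3.* Use the problem of Section 3. For the pair $\{0,u\}$, the matrix $\Gamma_1=A(I-P_u)A^\top$ has largest eigenvalue at most $1$. Its trace is at least $V-2\ge1/\kappa-2\ge4$. Apply Theorem 3 with $g=1$. ∎
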